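# Limits of the Privacy-Utility Trade-off when a Per-letter Constraint is Closed under Post-processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani, Oechtering and Skoglund bounded the information that disclosed data $U$ can carry about useful data $Y$ under a weighted per-letter $\ell_1$ constraint on the leakage of private data $X$. That constraint can be met for free by splitting letters, so their upper bound for it fails. We study its weakest strengthening that survives post-processing, for finite alphabets and for both hidden and observable $X$. As the leakage $\epsilon$ tends to zero, the worst case over all sources of the optimal loss $H(Y|U)$ is $\ln\frac1{2\pi\epsilon^2}+o(1)$ nats.

For $n$ independent copies of a fixed source with maximal correlation $\rho>0$, and $n^{-1/2}\ll\epsilon\ll1$, the optimal loss lies between $\ln\frac{\rho^4}{\pi^2\epsilon^2}$ and $\ln\frac{\rho^4}{2\pi\epsilon^2}$ up to $o(1)$. Neither constant can be improved for all sources. When leakage is measured by maximal correlation, the loss in this range is $\ln(\rho^4/\epsilon^2)+o(1)$. If $Y$ is a fair bit and $n^{-t/2}\ll\epsilon\ll n^{-(t-1)/2}$ for a fixed integer $t\ge2$, the last formula holds with $\rho^{4t}$ in place of $\rho^4$.

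## I. Introduction

Let the random variable (RV) $Y$ be useful data, correlated with private data $X$. An agent discloses $U$, aiming to make $I(Y;U)$ large while keeping $U$ nearly independent of $X$. In the first scenario $X$ is hidden from the agent, and in the second it is observable.

In [3], the first scenario is solved under perfect privacy by a linear program. In [4], both scenarios are bounded under perfect privacy using functional representations. In [1] and its journal version [2], the lemmas of [4], [5] are extended to a weighted per-letter constraint with leakage $\epsilon$. The resulting mechanisms have utility at most $H(Y|X)+\epsilon^2/2$, so they lose about $I(X;Y)$ nats or more. We ask how far this can be improved.

We first observe that the weighted constraint is vacuous as stated. Closing it under post-processing gives a bound on the strong mixing coefficient of [6]. This is a real constraint, and the functional representations of [1] satisfy it.

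The closest earlier work on constraints of this kind concerns encryption. In [7], [8], short keys are shown to hide every fixed predicate of a high-entropy message. In [9], about $2\log_2(1/\epsilon)$ key bits are shown to be necessary and sufficient to keep the maximal correlation between a long uniform message and its ciphertext below $\epsilon$. This corresponds to the case where $X=Y$ is uniform, and the leading term $2\ln(1/\epsilon)$ below is familiar from these works. In [10], the first scenario is studied for general $P_{XY}$ with maximal correlation at most $\epsilon$. The utility is placed between $\epsilon^2H(Y)/\rho^2$, for $\epsilon\le\rho$, and $H(Y|X)+\ln(1+(|\mathcal X|-1)\epsilon^2)$. For blocks of length $n$ and fixed small $\epsilon$, these bounds differ by order $n$.

In this work, we find the worst-case loss under the closed constraint up to $o(1)$ as $\epsilon\to0$ (Theorem 1). Our main result, Theorem 2, treats every fixed dependent memoryless source in the range $n^{-1/2}\ll\epsilon\ll1$. It determines the loss within $\ln(\pi/2)+o(1)$ nats under the closed constraint, and within $o(1)$ for the problem of [10]. Hiding the data among independent decoys would suggest a dependence on $\rho^2$. The true dependence is on $\rho^4$, and observing $X$ does not change it. Theorem 3 treats smaller leakages when $Y$ is a fair bit. Theorem 4 settles, within an additive constant, the special case of [1] in which $X$ is a function of $Y$.

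## II. System Model and Problem Formulation

All alphabets are finite, $P_X$ and $P_Y$ have full support, and information is measured in nats. We make no assumption on the rank of $P_{X|Y}$. We write $d(P,Q)=\sum_x|P(x)-Q(x)|$ and take $0<\epsilon\le1$. The *strong privacy criterion 1* of [1] is

$$d\big(P_{X,U}(\cdot,u),P_XP_U(u)\big)\le\epsilon\quad\text{for all }u.\tag{1}$$

The supremum of $I(Y;U)$ under (1) is denoted by $g^1_\epsilon$ when the Markov chain $X-Y-U$ is required, and by $h^1_\epsilon$ otherwise. The unweighted criterion 2 of [1] is not considered here.

**Proposition 1.** *For every $P_{XY}$ and $\epsilon>0$, we have $g^1_\epsilon=h^1_\epsilon=H(Y)$.*

*Proof.* Let $U=(Y,W)$, where $W$ is independent of $(X,Y)$ and uniform on $\lceil2/\epsilon\rceil$ values. The left side of (1) is at most $2P_U(u)\le\epsilon$. ∎

**Remark 1.** Hence the bound $g^1_\epsilon\le H(Y|X)+\epsilon|\mathcal X||\mathcal Y|/\min P_X$ in [1, Theorem 2] fails for every dependent pair and all small $\epsilon>0$. So does the asymptotic optimality deduced from it. The step that fails is the reduction to $|\mathcal U|\le|\mathcal Y|$ in [1, Proposition 5]. The bound does hold for mechanisms restricted to that many letters.

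A user can undo the splitting by discarding $W$. We therefore require (1) of everything that can be computed from $U$. Define

$$\mathcal A(X;U)=\max_{\mathcal S\subseteq\mathcal U}\sum_x\big|P(X=x,U\in\mathcal S)-P_X(x)P(U\in\mathcal S)\big|.$$

This is twice the strong mixing coefficient.

**Proposition 2.** *Every randomized function of $U$ satisfies (1) if and only if $\mathcal A(X;U)\le\epsilon$. Moreover,*

$$2\mathcal A(X;U)=\max_{f:\mathcal X\to\{\pm1\}}\mathbb E\big|\mathbb E[f(X)|U]-\mathbb Ef(X)\big|.\tag{2}$$

*Proof.* Let $D=P_{XU}-P_XP_U$. For an output letter $v$ of a kernel applied to $U$, the left side of (1) is $\|\sum_uP(v|u)D(\cdot,u)\|_1$. This is convex in $(P(v|u))_u\in[0,1]^{\mathcal U}$, so its maximum is attained at an indicator vector and equals $\mathcal A$. Since $\sum_uD(x,u)=0$, both sides of (2) equal the maximum of $\sum_{x,u}f(x)k(u)D(x,u)$ over sign functions $f,k$. ∎

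Thus the closed criterion protects each fixed yes/no question about $X$. It does not force $I(X;U)$ to be small. The optimal losses in the two scenarios are

$$\ell^g_\epsilon(P_{XY})=\inf_{\substack{X-Y-U\\ \mathcal A(X;U)\le\epsilon}}H(Y|U),\qquad \ell^h_\epsilon(P_{XY})=\inf_{\substack{P_{U|X,Y}\\ \mathcal A(X;U)\le\epsilon}}H(Y|U).$$

The optimal utilities are $H(Y)-\ell^g_\epsilon$ and $H(Y)-\ell^h_\epsilon$.

The maximal correlation $\rho(X;U)$ is the least $\lambda\ge0$ such that $\operatorname{Var}\mathbb E[f(X)|U]\le\lambda^2\operatorname{Var}f(X)$ for all $f$. Let $\hat\ell^g_\epsilon$ and $\hat\ell^h_\epsilon$ be the losses under the constraint $\rho(X;U)\le\epsilon$. By (2), $2\mathcal A(X;U)\le\rho(X;U)$. Therefore

$$\ell^h_\epsilon\le\ell^g_\epsilon\le\hat\ell^g_{2\epsilon},\qquad\hat\ell^h_\epsilon\le\hat\ell^g_\epsilon.\tag{3}$$

Throughout, $\rho$ alone means $\rho(X;Y)$ for one copy of the source.

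**Remark 2.** The mechanisms of [1, Lemmas 1 and 2] have $I(X;U)=\epsilon^2/2$. By Pinsker's inequality they satisfy $\mathcal A\le\epsilon$. Hence the lower bounds of [1, Proposition 4] remain valid for the closed criterion.

## III. Main Results

We use two known inequalities. First, let $Z_i$ be independent and centered, with $|Z_i|\le b$ and total variance $s^2$. By [11], the Wasserstein distance between $\sum Z_i/s$ and a standard normal RV is at most $\sum\mathbb E|Z_i|^3/s^3$. Hence

$$\Big|\,\mathbb E\big|\textstyle\sum_iZ_i\big|-\sqrt{2/\pi}\,s\,\Big|\le b.\tag{4}$$

Second, for independent uniform signs $\sigma_i$, the sharp Khintchine inequality [12] states that

$$\mathbb E\big|\textstyle\sum_ia_i\sigma_i\big|\ge\|a\|_2/\sqrt2.\tag{5}$$

We begin with an achievability lemma and a converse lemma. A *group* of size $r$ is a random tuple $(\tilde Y_1,\dots,\tilde Y_r)$ whose members each have law $P_Y$ and may be dependent. For $f:\mathcal X\to\mathbb R$, put

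$$Tf(y)=\mathbb E[f(X)|Y=y],\qquad V(f)=r\operatorname{Var}\Big(\frac1r\sum_{j=1}^rTf(\tilde Y_j)\Big).$$

**Lemma 1.** *Fix a group of size $r$ and $\kappa>0$.*

*(a) If $V(f)\le\kappa$ for all sign functions $f$, then $\ell^g_\epsilon\le\ln\big(\frac{\kappa}{2\pi\epsilon^2}+\frac{3r}\epsilon\big)$.*

*(b) If $V(f)\le\kappa\operatorname{Var}f(X)$ for all $f$, then $\hat\ell^g_\epsilon\le\ln\big(\frac\kappa{\epsilon^2}+r\big)$.*

*Proof.* Let $U$ be the list formed by $m$ independent copies of the group. Let $Y$ be a uniformly chosen entry, and generate $X$ from $Y$ through $P_{X|Y}$. Then $(X,Y)\sim P_{XY}$ and $X-Y-U$, so this defines a mechanism with $H(Y|U)\le\ln(mr)$.

The RV $\mathbb E[f(X)|U]-\mathbb Ef(X)$ is an average of $m$ independent centered RVs of variance $V(f)/r$. Taking $m=\lceil\kappa/(r\epsilon^2)\rceil$ proves (b).

For a sign function, these RVs are bounded by 2. Put $a^2=\kappa/(2\pi r)$. Then (2) and (4) give $\mathcal A\le a/\sqrt m+1/m$. Take $m=\lceil a^2/\epsilon^2+2/\epsilon\rceil$. Since $(\epsilon m-1)^2\ge\epsilon m(\epsilon m-2)\ge a^2m$, we get $\mathcal A\le\epsilon$, which proves (a). ∎

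**Lemma 2.** *Let $v_x$ and $v'_y$ be Euclidean unit vectors with $\langle v_x,v_{x'}\rangle\ge0$ and $\langle v_x,v'_y\rangle>0$ for all $x,x',y$. Put $\beta=\|\mathbb Ev_X\|$ and $\Gamma=\mathbb E\ln\langle v_X,v'_Y\rangle$. Then*

$$\ell^h_\epsilon\ge2\Gamma-2\ln\Big(\pi\epsilon+\frac{\pi\beta}2\Big),\qquad\hat\ell^h_\epsilon\ge2\Gamma-\ln(\epsilon^2+\beta^2).$$

*Proof.* Take any $P_{U|X,Y}$. Let $\mu_u=\mathbb E[v_X|U=u]$ and $\mu_{u,y}=\mathbb E[v_X|U=u,Y=y]$. The vectors $\mu_{u,y}$ have nonnegative inner products. Dropping cross terms and applying Jensen's inequality gives

$$\ln\|\mu_u\|^2\ge\ln\sum_yP(y|u)^2\|\mu_{u,y}\|^2\ge\sum_yP(y|u)\ln\big(P(y|u)\|\mu_{u,y}\|^2\big).$$

Also, $\ln\|\mu_{u,y}\|\ge\ln\langle\mu_{u,y},v'_y\rangle\ge\mathbb E[\ln\langle v_X,v'_y\rangle\mid u,y]$. In particular $\mu_u\ne0$, and

$$H(Y|U)\ge2\Gamma-\mathbb E\ln\|\mu_U\|^2.\tag{6}$$

If $\rho(X;U)\le\epsilon$, applying this constraint to each coordinate of $v_X$ gives $\mathbb E\|\mu_U\|^2\le\beta^2+\epsilon^2$. The second claim follows from (6) and Jensen's inequality.

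For the first claim we use Gaussian rounding, as is done for the cut norm in [13]. For a standard Gaussian vector $G$ and unit vectors $a,b$, Grothendieck's identity is

$$\mathbb E[\operatorname{sgn}\langle G,a\rangle\operatorname{sgn}\langle G,b\rangle]=\tfrac2\pi\arcsin\langle a,b\rangle.$$

Let $e_u=\mu_u/\|\mu_u\|$. In (2), take $f(x)=\operatorname{sgn}\langle G,v_x\rangle$, bound the absolute value below by multiplying by $\operatorname{sgn}\langle G,e_U\rangle$, and average over $G$. We obtain

$$2\mathcal A\ge\mathbb E\sum_x\big(P(x|U)-P_X(x)\big)\frac2\pi\arcsin\langle v_x,e_U\rangle\overset{(a)}\ge\frac2\pi\,\mathbb E\|\mu_U\|-\beta.$$

Here (a) holds because $\langle v_x,e_u\rangle\in[0,1]$, and $\frac2\pi s\le\frac2\pi\arcsin s\le s$ on this interval. Thus $\mathbb E\|\mu_U\|\le\pi\epsilon+\pi\beta/2$ when $\mathcal A\le\epsilon$. Applying Jensen's inequality to (6) finishes the proof. ∎

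### A. The worst-case loss

**Theorem 1.** *For every $P_{XY}$,*

$$\ell^h_\epsilon\le\ell^g_\epsilon\le\ln\Big(\frac1{2\pi\epsilon^2}+\frac3\epsilon\Big).\tag{7}$$

*If $X$ is a function of $Y$ and $\bar\epsilon=\epsilon+\frac12\|P_X\|_2$, then*

$$\ell^h_\epsilon\ge\ln\frac1{2\pi\bar\epsilon^2}-5\sqrt{\bar\epsilon}.\tag{8}$$

*In both scenarios, the supremum of the loss over all sources is therefore $\ln\frac1{2\pi\epsilon^2}+O(\sqrt\epsilon)$.*

*Proof.* Lemma 1(a) with $r=\kappa=1$ gives (7).

For a probability vector $p$, let $R(p)=\mathbb E|\sum_xp_x\sigma_x|$. Appendix A shows that $H(p)\ge\Phi(R(p))$, where

$$\Phi(R)=\ln\frac2{\pi R^2}-\frac72\sqrt R$$

is convex and decreasing. Averaging (2) over the random function $f(x)=\sigma_x$ gives

$$\mathbb E R(P_{X|U})\le2\epsilon+R(P_X)\le2\bar\epsilon.$$

Hence $H(Y|U)\ge H(X|U)\ge\Phi(2\bar\epsilon)$, which implies (8). For the last statement, take $X$ uniform on a growing alphabet. ∎

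### B. Lower and upper bounds for memoryless sources

Fix $P_{XY}$ with $\rho>0$, that is, with $X$ and $Y$ dependent. In this subsection all losses refer to $P_{XY}^{\otimes n}$, and the mechanism acts on the whole block. The leakage is $\epsilon=\epsilon_n$, limits are taken as $n\to\infty$, and error terms may depend on the source.

The next converse uses even tensor powers, as in the Welch bounds [14].

**Proposition 3.** *Let $t\ge1$ be a fixed integer and suppose $n^t\epsilon^2\to\infty$. Then*

$$\ell^h_\epsilon\ge\ln\frac{\rho^{4t}}{\pi^2\epsilon^2}-o(1),\qquad\hat\ell^h_\epsilon\ge\ln\frac{\rho^{4t}}{\epsilon^2}-o(1).$$

*Proof.* Choose $\psi(X)$ and $\phi(Y)$ with mean zero, variance one and correlation $\rho$. For blocks $x,y$, let $w_x$ and $w'_y$ be the unit vectors in the directions $(\psi(x_i))_{i\le n}$ and $(\phi(y_i))_{i\le n}$. If either vector vanishes, choose any unit vector. With $\eta=e^{-n}$, set

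$$v_x=\big(\sqrt{1-\eta}\,w_x^{\otimes2t},\sqrt\eta\big),\qquad v'_y=\big(\sqrt{1-\eta}\,(w'_y)^{\otimes2t},\sqrt\eta\big).$$

These satisfy the hypotheses of Lemma 2, and $\langle v_x,v'_y\rangle\ge\max\{\langle w_x,w'_y\rangle^{2t},\eta\}$. For fixed $0<\theta<\rho$, it follows that

$$\Gamma\ge2t\ln\theta-nP\big(\langle w_{X^n},w'_{Y^n}\rangle<\theta\big).\tag{9}$$

The probability is exponentially small, by Hoeffding's inequality for the empirical means of $\psi^2$, $\phi^2$ and $\psi\phi$. Letting $\theta\uparrow\rho$ gives $\Gamma\ge2t\ln\rho-o(1)$.

For an independent copy $\bar X^n$ of $X^n$,

$$\beta^2\le\eta+\mathbb E\langle w_{X^n},w_{\bar X^n}\rangle^{2t}.\tag{10}$$

Outside an event of exponentially small probability, both unnormalized vectors have squared norm at least $n/2$. A sum of $n$ bounded independent centered RVs has $2t$-th moment $O(n^t)$, so

$$\beta^2\le e^{-\Omega(n)}+(2/n)^{2t}\,\mathbb E\Big(\sum_i\psi(X_i)\psi(\bar X_i)\Big)^{2t}=O(n^{-t}).$$

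Thus $\beta=o(\epsilon)$, and Lemma 2 gives both bounds. ∎

For achievability we use the orthogonal Hoeffding decomposition $f=\sum_{S\subseteq[n]}f_S$. Here $f_S$ lies in the tensor product of the spaces of centered functions of the coordinates in $S$. On one coordinate, $T$ maps centered functions to centered functions and has norm $\rho$ on them. Hence $Tf=\sum_STf_S$ is the Hoeffding decomposition of $Tf$, and in $L^2$

$$\|Tf_S\|\le\rho^{|S|}\|f_S\|.\tag{11}$$

**Theorem 2.** *Suppose $\epsilon\to0$ and $n\epsilon^2\to\infty$. Then*

$$\ln\frac{\rho^4}{\pi^2\epsilon^2}-o(1)\le\ell^h_\epsilon\le\ell^g_\epsilon\le\ln\frac{\rho^4}{2\pi\epsilon^2}+o(1).\tag{12}$$

*Furthermore, both $\hat\ell^h_\epsilon$ and $\hat\ell^g_\epsilon$ equal $\ln(\rho^4/\epsilon^2)+o(1)$.*

*Proof.* The lower bounds are Proposition 3 with $t=1$. For the upper bounds, our group is a Latin hypercube sample [15]. Such samples are known to suppress the terms with $|S|=1$ [16]. We need an estimate that is uniform in $n$.

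Let $F:[0,1]\to\mathcal Y$ be a step function with $|\mathcal Y|-1$ jumps that maps the uniform law to $P_Y$. Divide $[0,1]$ into $r\ge2$ equal cells. Independently for each coordinate $i$, draw one uniform point from each cell, put the points in uniformly random order, and apply $F$. This gives the $i$-th coordinates of $\tilde Y_1,\dots,\tilde Y_r$. Each member has law $P_Y^{\otimes n}$.

For a centered function $a$ on $\mathcal Y$, let $\bar a(s)$ be the mean of $a\circ F$ on cell $s$. Define an operator $B$ on centered functions by $\langle a,Bb\rangle=\frac1r\sum_s\bar a(s)\bar b(s)$. Then $0\preceq B\preceq I$. Fewer than $|\mathcal Y|$ cells contain a jump, so

$$\langle a,(I-B)a\rangle\le\frac{|\mathcal Y|}r\max_ya(y)^2\le\frac cr\|a\|^2,\qquad c=\frac{|\mathcal Y|}{\min P_Y}.$$

Since $\sum_s\bar a(s)=0$, for $j\ne j'$ we have

$$\mathbb E\,a(\tilde Y_{ji})b(\tilde Y_{j'i})=\frac1{r(r-1)}\sum_{s\ne s'}\bar a(s)\bar b(s')=-\frac{\langle a,Bb\rangle}{r-1}.$$

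Independence across coordinates now gives

$$V(f)=\sum_{S\ne\emptyset}\Big[\|Tf_S\|^2+(r-1)\Big(\frac{-1}{r-1}\Big)^{|S|}\langle Tf_S,B^{\otimes S}Tf_S\rangle\Big].$$

Treating $|S|=1$ and $|S|\ge2$ separately, we obtain

$$V(f)\le\frac cr\operatorname{Var}f+\frac r{r-1}\sum_{|S|\ge2}\|Tf_S\|^2.\tag{13}$$

By (11), both parts of Lemma 1 apply with $\kappa=\rho^4+O(1/r)$. Taking $r=\lceil\epsilon^{-1/2}\rceil$ proves the upper bounds, with error $O(\sqrt\epsilon)$ uniformly in $n$. ∎

In this range, observing $X^n$ is therefore worth at most $\ln(\pi/2)+o(1)\approx0.452$ nats under the closed criterion, and $o(1)$ under maximal correlation.

The condition $n\epsilon^2\to\infty$ cannot simply be dropped. For a fair bit, Proposition 3 is tight under maximal correlation for every $t$.

**Theorem 3.** *Let $Y$ be uniform on $\{0,1\}$, with any $P_{X|Y}$ such that $\rho>0$. Fix an integer $t\ge2$, and suppose $n^t\epsilon^2\to\infty$ and $n^{t-1}\epsilon^2\to0$. Then both $\hat\ell^h_\epsilon$ and $\hat\ell^g_\epsilon$ equal $\ln(\rho^{4t}/\epsilon^2)+o(1)$, and*

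$$\ln\frac{\rho^{4t}}{\pi^2\epsilon^2}-o(1)\le\ell^h_\epsilon\le\ell^g_\epsilon\le\ln\frac{\rho^{4t}}{4\epsilon^2}+o(1).$$

*Proof.* See Appendix B. ∎

For general sources, the leading term persists at all subexponential leakages.

**Corollary 1.** *If $\rho>0$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(n)$, then all four losses equal $(2+o(1))\ln(1/\epsilon)$.*

*Proof.* Lemma 1 with $r=\kappa=1$ gives the upper bounds. For the lower bounds, fix $\delta\in(0,1)$ and take $t=\lceil\ln(1/\epsilon)/\ln(1/\delta)\rceil$ in (9) and (10), which hold for every $t$. The inner product in (10) exceeds $\delta$ in modulus with exponentially small probability. Hence $\beta^2\le\delta^{2t}+e^{-\Omega(n)}\le2\epsilon^2$ for large $n$. With $\theta=\rho/2$, Lemma 2 bounds each loss below by $2\ln(1/\epsilon)-4t\ln(2/\rho)-O(1)$. Divide by $\ln(1/\epsilon)$, let $n\to\infty$, and then let $\delta\to0$. ∎

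### C. Special case: $X$ is determined by $Y$

We return to a single pair $(X,Y)$ with arbitrary $P_X$. Define

$$J_\epsilon=\mathbb E\ln\Big(1+\frac{4\epsilon^2}{P_X(X)}\Big).$$

When $X$ is a function of $Y$, [1] guarantees the utility $H(Y|X)+\epsilon^2/2$. Up to an additive constant, the optimal utility is in fact $H(Y|X)+J_\epsilon$.

**Theorem 4.** *For every $P_{XY}$,*

$$H(Y)-\ell^h_\epsilon\le H(Y|X)+J_\epsilon+\sqrt2.$$

*If $X$ is a function of $Y$, then*

$$H(Y)-\ell^g_\epsilon\ge H(Y|X)+J_\epsilon-\ln(1+4\epsilon^2).$$

*Proof.* Put $\tau=4\epsilon^2$, $\omega_x=P_X(x)+\tau$ and $p_u=P_{X|U=u}$. The Cauchy–Schwarz inequality gives

$$p_u(x)^2/\omega_x\le P_X(x)+(p_u(x)-P_X(x))^2/\tau.$$

With Jensen's inequality, this yields

$$I(X;U)-J_\epsilon=\mathbb E\ln\frac{p_U(X)}{\omega_X}\le\mathbb E\ln\Big(1+\frac{\|p_U-P_X\|_2^2}\tau\Big)\overset{(a)}\le\frac{\mathbb E\|p_U-P_X\|_2}{2\epsilon}\overset{(b)}\le\sqrt2.$$

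Here (a) uses $\ln(1+z^2)\le z$ for $z\ge0$, and (b) uses (5) and (2) with random signs. The first claim follows from $I(Y;U)\le H(Y|X)+I(X;U)$.

For the second claim we use Poisson sampling. Let $\nu$ be the law of a random set that contains each $x$ independently with probability $P_X(x)/\omega_x$. Let $C$ be the union of $\{X\}$ and an independent such set. Then

$$P(X=x,C=s)=\nu(s)\,\omega_x1\{x\in s\}.$$

Under $\nu$, the RVs $\omega_x1\{x\in s\}$ are independent, with means $P_X(x)$ and variances $\tau P_X(x)$. For a sign function $f$, it follows that

$$\mathbb E\big|\mathbb E[f|C]-\mathbb Ef\big|=\mathbb E_\nu\Big|\sum_{x\in s}(f(x)-\mathbb Ef)\,\omega_x\Big|\le\sqrt\tau=2\epsilon.$$

Writing $Z_s=\sum_{x\in s}\omega_x$, we also have

$$H(X|C)=\mathbb E\ln\frac{Z_C}{\omega_X}\le\ln\mathbb E_\nu Z_s^2-\mathbb E\ln\omega_X=\ln(1+\tau)+H(X)-J_\epsilon.$$

By the Functional Representation Lemma [4, Lemma 1], there is a finite RV $W$, independent of $X$, with $H(Y|X,W)=0$. Generate $C$ from $X$ with fresh randomness and disclose $U=(C,W)$. Then $W$ is independent of $(X,C)$, so $\mathcal A(X;U)\le\epsilon$ and $H(Y|U)\le H(X|C)$. The chain $X-Y-U$ holds because $X$ is a function of $Y$. ∎

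### D. Examples

We first show that neither constant in (12) can be improved.

**Proposition 4.** *Suppose $\epsilon\to0$ and $n\epsilon^2\to\infty$.*

*(a) If $X$ is a nonconstant function of $Y$, then $\rho=1$ and both losses in (12) equal $\ln\frac1{2\pi\epsilon^2}+o(1)$.*

*(b) For every $\delta>0$, there is a finite source with $\rho>0$ for which $\ell^g_\epsilon\le\ln\frac{\rho^4}{\pi^2\epsilon^2}+\delta+o(1)$.*

*Proof.* Part (a) follows from (7) and (8), since $\|P_X^{\otimes n}\|_2$ is exponentially small.

For (b), let $N$ be standard normal. Let $X$ be a real function of $N$ with finitely many values, mean zero and variance one. Fine quantization makes $\gamma=\mathbb E[XN]$ arbitrarily close to 1. Let $Y\in\{\pm1\}$ with

$$P_{Y|X}(y|x)=\frac{1+\rho xy}2,\qquad0<\rho\le\frac1{\max|x|}.$$

Then $Y$ is uniform and $Tf(y)=\mathbb Ef+\rho y\,\mathbb E[Xf(X)]$, so the maximal correlation is indeed $\rho$.

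For $\sum_{i<j}b_{ij}^2=1$, put $Q_b(x)=\sum_{i<j}b_{ij}x_ix_j$. For a sign function $f$ on $\mathcal X^n$,

$$\sum_{|S|=2}\|Tf_S\|^2=\rho^4\sum_{i<j}\big(\mathbb E[fX_iX_j]\big)^2\le\rho^4\sup_b\big(\mathbb E|Q_b(X^n)|\big)^2.$$

We have $\mathbb E|Q_b(N^n)|\le\sqrt{2/\pi}$. This is the quadratic case of an inequality for Gaussian chaoses in [20], and Appendix C gives a direct proof. Moreover, $\mathbb E(Q_b(X^n)-Q_b(N^n))^2=2-2\gamma^2$. Using (11) for $|S|\ge3$, (13) gives

$$V(f)\le\rho^4\Big[\big(\sqrt{2/\pi}+\sqrt{2-2\gamma^2}\big)^2+\rho^2\Big]+O(1/r).$$

Choose $\gamma$ close to 1 and then $\rho$ small, so that the bracket is at most $2e^\delta/\pi$. Lemma 1(a) with $r=\lceil\epsilon^{-1/2}\rceil$ proves (b). ∎

As a numerical illustration, take the second source of [1],

$$P_{XY}=\begin{bmatrix}0.350&0.025&0.085&0.040\\0.025&0.425&0.035&0.015\end{bmatrix}.$$

Here $I(X;Y)\approx0.400$ and $\rho^2\approx0.669$. For $n=1000$ and $\epsilon=0.01$, the functional representations of [1] lose about 400 nats or more, while (7) shows that 7.55 nats suffice. In the range of Theorem 2, the optimal loss eventually lies between $2\ln(1/\epsilon)-3.10$ and $2\ln(1/\epsilon)-2.64$.

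We do not determine where a general source falls inside the window (12), or whether Theorem 3 extends to other laws of $Y$.

## Appendix A

We show that $H(p)\ge\Phi(R)$, where $R=R(p)>0$. Put $b=R^{3/2}$ and $p'_x=\min\{p_x,b\}$. The function $a\mapsto\mathbb E|\sum a_x\sigma_x|$ is even and convex in each coordinate, so $\mathbb E|\sum p'_x\sigma_x|\le R$. By (4) and (5),

$$\|p'\|_2^2\le\frac\pi2(R+b)^2,\qquad\|p\|_2^2\le2R^2.$$

Summing over the support of $p$, we obtain

$$
\begin{aligned}
-H(p)&=\sum_xp_x\ln\frac{(p'_x)^2}{p_x}+2\sum_xp_x\ln\frac{p_x}{p'_x}\\
&\overset{(a)}\le\ln\|p'\|_2^2+\frac{2\|p\|_2^2}{eb}\\
&\le\ln\frac{\pi R^2}2+2\ln(1+\sqrt R)+\frac4e\sqrt R.
\end{aligned}
$$

Step (a) uses Jensen's inequality and $\max\{\ln z,0\}\le z/e$. The claim follows since $2+4/e<7/2$. ∎

## Appendix B

We prove Theorem 3. By Proposition 3, Lemma 1(b) and (3), it suffices to construct a group with

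$$r=o(\epsilon^{-2}),\qquad V(f)\le(1+o(1))\rho^{4t}\operatorname{Var}f\quad\text{for all }f.$$

Let $h_1,\dots,h_n$ be random vectors in $\mathbb F_2^k$, and let $Z$ be independent of them and uniform on $\mathbb F_2^n$. The $r=2^k$ members of the group are

$$\tilde Y_\xi=Z+(\xi\cdot h_i)_{i\le n},\qquad\xi\in\mathbb F_2^k.$$

Write $h_S=\sum_{i\in S}h_i$. The function $Tf_S$ is a multiple of the character $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$, whose average over the group is $\chi_S(Z)1\{h_S=0\}$. Therefore

$$V(f)=r\sum_{S\ne\emptyset}\|Tf_S\|^2P(h_S=0).$$

By (11), it is enough to arrange, uniformly in $S$, that

$$P(h_S=0)=0\ \text{ for }1\le|S|<2t,\qquad P(h_S=0)\le\frac{1+o(1)}r\ \text{ for }|S|\ge2t.\tag{14}$$

For $q$ a power of two and $z\in\mathbb F_q$, put $c_s(z)=(z,z^3,\dots,z^{2s-1})$. We use three standard facts. The first two can be found in [17].

1. *BCH bound.* The sum of $c_s$ over a nonempty set of at most $2s$ distinct nonzero elements is nonzero.
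2. *Weil–Carlitz–Uchiyama bound.* A polynomial $p$ over $\mathbb F_q$ of odd degree satisfies $|\sum_z(-1)^{\operatorname{Tr}p(z)}|\le(\deg p-1)\sqrt q$.
3. *Fourier inversion.* Suppose all nontrivial Fourier coefficients of a law on $\mathbb F_2^j$ have modulus at most $\lambda$. Then a sum of $2t$ or more independent samples takes any given value with probability at most $2^{-j}+\lambda^{2t}$.

Since $n^{t-1}\epsilon^2\to0$, we can choose powers of two $q_1,q_2$ with

$$q_1/n\to\infty,\qquad q_2\to\infty,\qquad r=q_1^{t-1}q_2^{2t-1}=o(\epsilon^{-2}).$$

We take $h_i=(h'_i,h''_i)\in\mathbb F_{q_1}^{t-1}\times\mathbb F_{q_2}^{2t-1}$, with the two families independent.

*First component.* Let $h'_i=c_{t-1}(z_i)$, where $z_1,\dots,z_n$ are uniformly random distinct nonzero elements of $\mathbb F_{q_1}$. By Fact 1, $h'_S\ne0$ for $1\le|S|\le2t-2$.

For $|S|\ge2t$, condition on all the $z_i$ except $2t$ of those indexed by $S$. Each value of the remaining tuple has probability at most $(q_1-n)^{-2t}$. Comparing with independent uniform elements and using Facts 2 and 3, we get

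$$P(h'_S=0)\le\Big(\frac{q_1}{q_1-n}\Big)^{2t}\big(q_1^{-(t-1)}+(2t)^{2t}q_1^{-t}\big)=(1+o(1))\,q_1^{-(t-1)}.$$

*Second component.* It remains to exclude $|S|=2t-1$. A parity bit would do so, but it would cost a factor of two in (14). We use instead the generators of Alon's triangle-free pseudorandom graphs [18], in their version for longer odd cycles [19].

Let $\mathcal W_j=\{z\in\mathbb F_{q_2}:\operatorname{Tr}z^{4t-1}=j\}$ for $j=0,1$. Set

$$h''_i=c_{2t-1}(a_i)+c_{2t-1}(b_i),$$

where the $a_i\in\mathcal W_0$ and $b_i\in\mathcal W_1$ are independent and uniform. If $|S|=2t-1$, then $h''_S$ has $2(2t-1)$ terms, of which an odd number come from $\mathcal W_1$. After equal terms are cancelled in pairs, a term from $\mathcal W_1$ remains. Since $0\notin\mathcal W_1$, Fact 1 gives $h''_S\ne0$.

A nontrivial character evaluated at $c_{2t-1}(z)$ equals $(-1)^{\operatorname{Tr}p(z)}$, where $p$ has odd degree at most $4t-3$. The indicator of $\mathcal W_j$ is $\frac12\big(1+(-1)^{j+\operatorname{Tr}z^{4t-1}}\big)$. By Fact 2, the sum of this character over $\mathcal W_j$ is $O(\sqrt{q_2})$, and $|\mathcal W_j|=q_2/2+O(\sqrt{q_2})$. Each nontrivial Fourier coefficient of $h''_i$ is a product of two such averages, so it is $O(1/q_2)$. For $|S|\ge2t$, Fact 3 gives

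$$P(h''_S=0)\le q_2^{-(2t-1)}+O(q_2^{-2t}).$$

Multiplying the bounds for the two components proves (14). ∎

## Appendix C

We show that $\mathbb E|Q|\le\sqrt{2/\pi}$ for $Q=Q_b(N^n)$. After diagonalization, $Q$ has the law of $\sum_k\lambda_kN_k^2$, where $\lambda_k\ne0$, $\sum\lambda_k=0$ and $2\sum\lambda_k^2=1$. Put

$$K(z)=-\frac12\sum_k\operatorname{Log}(1-2\lambda_kz),\qquad M=e^K.$$

These functions are analytic in the upper half-plane and near 0, and $s\mapsto M(is)$ is the characteristic function of $Q$. We have

$$K'(z)=\sum_k\frac{\lambda_k}{1-2\lambda_kz}=\sum_k\frac{2\lambda_k^2z}{1-2\lambda_kz}.\tag{15}$$

Integration by parts gives

$$\mathbb E|Q|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}M(is)}{s^2}\,ds=\frac2\pi\operatorname{Im}\int_0^{i\infty}\frac{M'(z)}z\,dz.$$

The last integrand is analytic at 0 and is $O(|z|^{-2})$ at infinity. We may therefore move the path within the upper half-plane.

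By (15), $\operatorname{Im}K'>0$ there. So for each $y>0$, the function $x\mapsto\operatorname{Im}K(x+iy)$ is strictly increasing. Both signs occur among the $\lambda_k$, so its limit is negative at $-\infty$ and positive at $+\infty$. It therefore has a unique zero $x(y)$, which depends smoothly on $y$. Since $K'(x)$ has the sign of $x$ for small real $x$, we have $x(y)\to0$ as $y\to0$.

Along the path $z=x(y)+iy$, the function $K$ is real, has nonzero derivative, and runs from 0 to $-\infty$. Parametrizing the path by $K(z)=-w^2/2$, we obtain

$$\mathbb E|Q|=\frac2\pi\int_0^\infty we^{-w^2/2}\,\frac{\sin\vartheta}{|z|}\,dw,\qquad\vartheta=\arg z.$$

For real $a$ we have $|1-az|\ge\sin\vartheta$. Integrating the second form of (15) along the segment from 0 to $z$ gives $w^2/2=|K(z)|\le|z|^2/(2\sin\vartheta)$. Thus $w\sin\vartheta/|z|\le1$, and

$$\mathbb E|Q|\le\frac2\pi\int_0^\infty e^{-w^2/2}\,dw=\sqrt{2/\pi}.\qquad∎$$
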